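\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}{\mathbb A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\title[Drift functions in factor analysis for diffusion processes]{Minimax inference on the drift functions in factor analysis for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study the unknown drift functions of the latent factors in a factor model for ergodic diffusion processes. We find their minimax rate of estimation, up to constants, as a function of the time horizon $T$ and the loading matrix. For a drift of smoothness $s$ and a fixed number of variables the rate is $(\log T)^{-s/2}$. The rate for an observed $d$-dimensional diffusion is recovered exactly when an index of factor determinacy reaches the order $T^{2/(2s+d)}$. Testing behaves very differently. With a fixed number of variables, nonlinearity of the drift of a scalar or reversible factor can be detected at the polynomial rate $T^{-s/(4s+2)}$, and this rate is optimal.
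\end{abstract}
\maketitle

\section{Introduction}
Let a $p$-dimensional process be generated by
\begin{align}
X_t=\Lambda f_t+e_t\quad(t\in[0,T]),\label{model}
\end{align}
where the $k$-dimensional common factor $f$ and the unique factors $e^{(1)},\dots,e^{(p)}$ are latent and solve
\begin{align*}
\dd f_t=b(f_t)\dd t+S\dd W_t,\qquad
\dd e^{(j)}_t=B_j(e^{(j)}_t)\dd t+\sigma_j\dd W^{e,j}_t .
\end{align*}
The Wiener processes are independent and the initial values are non-random. The first $k$ rows of $\Lambda$ form the identity matrix. Put $\Sigma_{ff}=SS^\top$, $\Sigma_{ee}=\Diag(\sigma_1^2,\dots,\sigma_p^2)$ and $\theta=(\Lambda,\Sigma_{ff},\Sigma_{ee})$. The data are $X_{t_i}$ $(0\le i\le n)$, where $t_i=ih$ and $T=nh$.

Kusano and Uchida \cite{KU} introduced this model for situations where $p$ is too small for the factors to be recovered by principal components. They estimate $\theta$ and test the number of factors. The drifts are nuisance functions in their work and in its extensions \cite{KU2,KU3}, and their limit laws are the same whether or not $T\to\infty$. Yet the drifts are what a long record can add: they tell how a factor reverts and whether it has one equilibrium or several. We ask how much can be learned about the drift of a factor whose path cannot be recovered.

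The answer has two parts. First, for a factor of dimension $d$ with drift of smoothness $s$, the minimax rate of estimation is
\begin{align}
\begin{cases}
\bigl\{N\bigl(1+\log(T/N^{s+d/2})\bigr)\bigr\}^{-s/2}&(N\le T^{2/(2s+d)}),\\
T^{-s/(2s+d)}&(N\ge T^{2/(2s+d)}).
\end{cases}\label{rate}
\end{align}
Here $N$ is the smallest eigenvalue of $\Lambda^\top\Lambda$ for the common factor, and the reciprocal of the leverage of the $j$th row of $\Lambda$ for $e^{(j)}$. The constants do not depend on $p$. Second, suppose that $N$ is bounded, so that \eqref{rate} is $(\log T)^{-s/2}$. For a scalar or reversible factor, the hypothesis that it is an Ornstein--Uhlenbeck (OU) process can still be tested at a polynomial rate, and the optimal separation is $T^{-s/(4s+2)}$. So one can detect nonlinearities far smaller than those whose shape can be estimated.

The second fact is the main obstacle to proving the first. In ordinary deconvolution a rapidly oscillating perturbation $g$ is hidden by the noise. Here it is not, because it changes the autocovariance of the factor at second order. We prove instead that $g$ cannot be distinguished from $-g$. This requires control of the nonlinear filter to all orders in $g$, which comes from a parity property of the OU covariance.

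For an observed diffusion the rate $T^{-s/(2s+d)}$ is classical, see Dalalyan \cite{Dal} and Strauch \cite{Str}. Serially independent noise can be removed by local averaging, see Schmisser \cite{Sch} and Maillet and Szymanski \cite{MS}. This does not apply to \eqref{model}, where noise and signal move on the same time scale. Scholz et al.\ \cite{Sc} give a numerical method for OU noise. Linear factor dynamics are treated by Bai and Ng \cite{BN} for large $p$ and by Li et al.\ \cite{LKG} in a state space model. We know of no minimax rates for the drifts in \eqref{model}.

For independent data with Gaussian noise, estimation and testing both have logarithmic rates, see Fan \cite{Fan} and Butucea \cite{But}. Delaigle \cite{Del} lets the noise level decrease. Recovering unknown noise laws from repeated measurements goes back to Kotlarski \cite{Kot}, and Step 2 of our estimator is a form of his identity. The estimators of Li and Vuong \cite{LV} and Bonhomme and Robin \cite{BR} need characteristic functions without zeros. Gassiat et al.\ \cite{GLL} avoid such conditions by analyticity and obtain powers of $\log\log n/\log n$. We also use analyticity, together with complex factor score weights that depend on the frequency, and we lose no iterated logarithm. Our test rests on the spectral representation of reversible diffusions, as used by Hansen and Scheinkman \cite{HS}. The second-order effect that it detects is familiar from homogenization, see Pavliotis and Stuart \cite{PS}.

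Section 2 fixes the notation and the assumptions. Section 3 defines the estimators and the test and states the theorems. Section 4 contains two examples, and Section 5 contains the proofs.

\section{Notation and assumptions}
Fix integers $k,s\ge1$ and a number $K\ge2$. Constants $c,C,C_0,\dots$ are positive and depend only on $k,s,K$ unless stated otherwise. All statements are for $T$ larger than such a constant. We write $\iota_l$ for a coordinate vector, $\lambda_j^\top$ for the $j$th row of $\Lambda$, $\mathbb B$ for the unit ball and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Matrices carry the operator norm. Let $\mathcal F\phi(u)=\int \ee^{\ii u^\top x}\phi(x)\dd x$ and $\Sigma(\theta)=\Lambda\Sigma_{ff}\Lambda^\top+\Sigma_{ee}$.

\begin{enumerate}
\item[{\bf[A1]}] Each $a\in\{b,B_1,\dots,B_p\}$ is of class $C^s$ and $K$-Lipschitz, and
\[
|\partial^\alpha a(x)|\le K(1+|x|)^K\quad(|\alpha|\le s),\qquad x^\top a(x)\le K-|x|^2/K .
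\]
Moreover $|f_0|\le K$ and $|e_0^{(j)}|\le K$.
\item[{\bf[A2]}] The invariant law of each $e^{(j)}$ has mean zero.
\item[{\bf[B1]}] The eigenvalues of $\Sigma_{ff}$ and $\Sigma_{ee}$ lie in $[K^{-1},K]$, and $|\lambda_j|\le K$ for all $j$.
\item[{\bf[B2]}] After any one row of $\Lambda$ is deleted, there remain two disjoint $k\times k$ submatrices whose inverses have norm at most $K$.
\item[{\bf[C]}] $nh^2\le1$ and $p\le\min(n^{1/3},T^K)$.
\end{enumerate}
Let $\Theta$ be the compact set of all $\theta$ satisfying [B1] and [B2]. Let $\mathcal M(\theta)$ be the set of models with parameter $\theta$ that satisfy [A1] and [A2].

\begin{remark}
Some centring is necessary, since $(f+x,e-\Lambda x)$ gives the same $X$ as $(f,e)$. [B2] is a quantitative form of the condition of Anderson and Rubin \cite{AR}. For fixed $p$, [C] holds eventually in the ergodic scheme $T\to\infty$, $nh^2\to0$ of \cite{KU}. It always allows $p\le T^{2/3}$, which covers both regimes in \eqref{rate}.
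\end{remark}

The factor of interest is indexed by $j\in\{0,1,\dots,p\}$. Its path $y$, drift $a$, diffusion matrix $\Sigma_y$ and dimension $d$ are
\[
(y,a,\Sigma_y,d)=(f,b,\Sigma_{ff},k)\quad(j=0),\qquad (y,a,\Sigma_y,d)=(e^{(j)},B_j,\sigma_j^2,1)\quad(j\ge1),
\]
and $\pi$ is its invariant density. With $H=\Lambda(\Lambda^\top\Lambda)^{-1}\Lambda^\top$, define
\[
N=\lambda_{\min}(\Lambda^\top\Lambda)\quad(j=0),\qquad N=1/H_{jj}\quad(j\ge1).
\]
Then $N\in[1,\infty]$, and $1/N$ is the order of the error variance of the least squares score for $y$. Finally set
\begin{align}
m=\min\{N^{1/2},T^{1/(2s+d)}\},\qquad L=T/m^{2s+d},\qquad \omega=m\sqrt{1+\log L}.\label{omega}
\end{align}
The rate \eqref{rate} equals $\omega^{-s}$. Note that $1\le L\le T$ and $\omega\le CT^{1/(2s+d)}$.

\section{Main theorems}
\subsection{Estimation of the drift}
The estimator is built in three steps. Its tuning constants $C_0,C_1,c_0,c_1,c_2$ are chosen in Section 5. Let
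\[
\eta=1/(6s+3),\qquad R=\sqrt{c_0\log T},\qquad D=\lceil(\eta/4)\log T\rceil .
\]
We write $\Av$ for the average over the indices $2n/3\le i<n$.

\emph{Step 1: the loadings.} Let $Q$ be the realised covariance per unit time of the first $\lfloor n/3\rfloor$ increments. Let $\hat\theta$ minimise $\max_{l,l'}|Q_{ll'}-\Sigma(\theta)_{ll'}|$ over $\Theta$. Compute $\hat H,\hat N,\hat m,\hat L,\hat\omega$ from $\hat\theta$, and put
\[
w_l=(I-\hat H)\iota_l/(1-\hat H_{ll}),\qquad V^{(l)}=w_l^\top X .
\]

\emph{Step 2: the noise.} Let $M_l(z)=\E\exp(ze^{(l)})$ under the invariant law, for $z\in\mathbb C$. For $0\le t\le R$, let $\hat\ell_l(t)$ be the ratio
\[
\Av\bigl[V^{(l)}_{t_i}\exp(tX^{(l)}_{t_i})\bigr]\Big/\max\bigl\{\Av\bigl[\exp(tX^{(l)}_{t_i})\bigr],\ee^{-C_0t}\bigr\}
\]
truncated to $[0,4C_0t]$, and let $\tilde M_l(t)=\exp\int_0^t\hat\ell_l$. Let $\hat F_l$ be the polynomial of degree at most $D$ that interpolates $(\tilde M_l(t)-1)/t^2$ at $D+1$ equidistant points from $R/2$ to $R$. Define $\hat M_l(z)$ as the projection of $1+z^2\hat F_l(z)$ onto the centred disc of radius $\exp(C_0|z|^2)$.

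\emph{Step 3: complex factor scores.} For $u\in\R^d$, consider the vectors $\zeta\in\mathbb C^p$ with
\begin{align}
\hat\Lambda^\top\zeta=\ii u\quad(j=0),\qquad \hat\Lambda^\top\zeta=0,\ \ \zeta_j=\ii u\quad(j\ge1).\label{constraint}
\end{align}
Let $J=\{1,\dots,p\}\setminus\{j\}$ and parametrise them by $z=(\zeta_l)_{l\in J}$. Let $z^0$ be the solution of least norm, and let $\Pi$ be the orthogonal projection onto $\ker\hat\Lambda_J^\top$. For a standard complex Gaussian vector $\xi$, let $\nu_u$ be the law of
\begin{align}
z=z^0+\Pi\Diag(|z^0_l|)\,\xi\label{random}
\end{align}
restricted, without renormalisation, to $\{|z|\le C_1|z^0|\}$. Put $M(z)=\prod_{l\in J}M_l(z_l)$ and $\hat M(z)=\prod_{l\in J}\hat M_l(z_l)$. Let $U=(X^{(1)},\dots,X^{(k)})^\top$ if $j=0$ and $U=X^{(j)}$ otherwise, and set
\[
\Phi_0(z)=\Av\bigl[\ee^{\zeta^\top X_{t_i}}\bigr],\qquad
\Phi_1(z)=\Av\Bigl[\ee^{\zeta^\top X_{t_i}}\frac{U_{t_{i+1}}-U_{t_i}}h\Bigr]+\frac{1_{\{j=0\}}}2(\hat\sigma_l^2z_l)_{l\le k}\,\Phi_0(z).
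\]
Up to small errors these are $M(z)$ times $\mathcal F\pi(u)$ and $\mathcal F(a\pi)(u)$. We therefore regress them on $\hat M$:
\[
\hat\phi_r(u)=\frac{\int\Phi_r\overline{\hat M}\,\dd\nu_u}{\max\{\int|\hat M|^2\dd\nu_u,\ \varkappa_u^2\}}\quad(r=0,1),\qquad \varkappa_u=\tfrac12\exp(-C_1^2|z^0|^2).
\]
Let $\hat\pi_r$ be the real part of the inverse Fourier transform of $\hat\phi_r1_{\{|u|\le c_1\hat\omega\}}$. The estimator $\hat a$ on $\mathbb B$ is $\hat\pi_1/\max(\hat\pi_0,c_2)$, projected onto the ball of radius $2K$.

\begin{theorem}
Under [C], for every $\theta\in\Theta$ and every $j$,
\[
\sup_{\mathcal M(\theta)}\E\int_{\mathbb B}|\hat a-a|^2\dd x\le C\omega^{-2s}.
\]
\end{theorem}

\begin{theorem}
For every $p$, every $\theta\in\Theta$ and every $j$,
\[
\inf_{\tilde a}\sup_{\mathcal M(\theta)}\E\int_{\mathbb B}|\tilde a-a|^2\dd x\ge c\,\omega^{-2s}.
\]
The estimators $\tilde a$ may use the whole path $(X_t)_{t\le T}$, the value of $\theta$ and all the other drifts.
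\end{theorem}

\begin{remark}
Ignorance of the loadings and of the other drifts thus costs at most a constant factor. Latency itself costs nothing in the rate if and only if $N$ is at least of order $T^{2/(2s+d)}$. Weak factors, for which $N=o(p)$, are included. The estimator is designed to establish the rate and is not tuned for finite samples.
\end{remark}

\subsection{Test for linearity of the drift}
Let $\mathcal M_{\rm rev}(\theta)$ consist of the models in $\mathcal M(\theta)$ in which $y$ is reversible, that is, $a=\frac12\Sigma_y\nabla\log\pi$. This is no restriction for a unique factor or when $k=1$. Define
\[
\rho^2=\min_{a_0\ \text{affine}}\int|a-a_0|^2\pi\,\dd x .
\]
The factor is an OU process exactly when $\rho=0$. Integration by parts gives $\E a(y)=0$ and $\E[a(y)y^\top]=-\Sigma_y/2$ under $\pi$. Hence
\begin{align}
\rho^2=\E|a(y)|^2-\tfrac14\tr\{\Sigma_y\Var(y)^{-1}\Sigma_y\}.\label{rho}
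\end{align}

To each coordinate of $y$ we attach two measurements $(U',U'')$. They are $(X^{(l)},X^{(l)}-V^{(l)})$ for $f^{(l)}$, and $(X^{(j)},V^{(j)})$ for $e^{(j)}$. Let $\tau$ be the multiple of $h$ nearest to $T^{-1/(2s+1)}$, and write $\Delta_iU'=U'_{(i+1)\tau}-U'_{i\tau}$. Let $q(x)=\sum_{r=1}^sq_rx^{r-1}$ be the Taylor polynomial of degree $s-1$ of $(\log x)^2/(1-x)^2$ at $x=1$. We estimate the corresponding term of $\E|a(y)|^2$ by the average of
\begin{align}
-\tau^{-2}\sum_{r=1}^sq_r\,\Delta_iU'\,\Delta_{i+r}U''\label{energy}
\end{align}
over the $i$ with $2T/3\le i\tau\le T-(s+1)\tau$.

On the same part of the sample, estimate the diagonal entries of $\Var(y)$ by the sample covariances of $U'$ and $U''$. Estimate the other entries by the sample covariances of $X^{(l)}$ and $X^{(l')}$. Raise any eigenvalue below $c_2$ to $c_2$, and take $\Sigma_y$ from $\hat\theta$. Substitution in \eqref{rho} and truncation to $[0,C_0]$ define $\hat\rho^2$.

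\begin{theorem}
Under [C], for every $\theta\in\Theta$ and every $j$,
\[
\sup_{\mathcal M_{\rm rev}(\theta)}\|\hat\rho^2-\rho^2\|_2\le CT^{-s/(2s+1)}.
\]
For $\alpha\in(0,1)$ put $C_\alpha=C/\sqrt\alpha$. On $\mathcal M_{\rm rev}(\theta)$, the test with rejection region $\{\hat\rho^2>C_\alpha T^{-s/(2s+1)}\}$ has both error probabilities at most $\alpha$ for
\[
H_0:\rho=0,\qquad H_1:\rho\ge\sqrt{2C_\alpha}\,T^{-s/(4s+2)}.
\]
\end{theorem}

\begin{theorem}
Let $\bar N<\infty$ and $\alpha\in(0,1)$. There are $c,T_0>0$, depending also on $\bar N$ and $\alpha$, such that the following holds for $T\ge T_0$ and for all $\theta\in\Theta$ and $j$ with $N\le\bar N$. For every test of $\rho=0$ against $\rho\ge cT^{-s/(4s+2)}$ in $\mathcal M_{\rm rev}(\theta)$, the two maximal error probabilities add up to at least $1-\alpha$. This is true even if the whole path is observed. In particular, the rate for $\rho^2$ in Theorem 3 is also optimal.
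\end{theorem}

\begin{remark}
The rate in Theorems 3 and 4 does not depend on $d$. We do not determine the optimal separation when $N\to\infty$ or when the common factor is not reversible.
\end{remark}

\section{Examples}
\subsection{A fixed number of variables}
In the simulation model of \cite{KU}, $p=6$, $k=2$, and the rows of $\Lambda$ are
\[
(1,0),\ (0,1),\ (3,1),\ (1,5),\ (7,-4),\ (-3,2).
\]
Any two rows are linearly independent, so [B2] holds for some $K$. Take $s=4$, the smoothness assumed there. The minimax rate for each of the seven drifts is $(\log T)^{-2}$. The optimal separation for testing whether a given unique factor is an OU process is $T^{-2/9}$.

\subsection{Comparison with ordinary factor scores}
Let $k=1$, $p\ge3$ and $\lambda_j=\sigma_j=S=1$, so that $N=p$. The usual two-step method treats the score $\bar X=f+\bar e$, the mean of the coordinates, as if it were $f$. Take $b(x)=-x$ and $B_j(x)=-2x$. In equilibrium $\Var f=1/2$ and $\Var\bar e=1/(4p)$. A regression of the rescaled increments of $\bar X$ on its level therefore estimates
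\[
\E[-f-2\bar e\mid\bar X=x]=b(x)-\frac{x}{2p+1}.
\]
This method needs $p$ of order $T^{s/(2s+1)}$ to reach the rate for an observed factor. By Theorems 1 and 2, the order $T^{2/(2s+1)}$ is necessary and sufficient. For $s=4$ these orders are $T^{4/9}$ and $T^{2/9}$.

\section{Proofs}
\subsection{Upper bounds}
\begin{lemma}
Under [A1] and [B1] the following hold for every latent factor.
\begin{enumerate}
\item[(a)] $\sup_t\E\exp(c|y_t|^2)\le C$, and the same bound holds under $\pi$. Moreover $\pi\le C$, $\pi\ge c$ on $\mathbb B$, and the transition kernel satisfies $\TV(P_t(x,\cdot),\pi)\le C(1+|x|^2)\ee^{-ct}$.
\item[(b)] The Sobolev norms satisfy $\|\pi\|_{H^s}+\|a\pi\|_{H^s}\le C$.
\item[(c)] Let $(f,e)$ be stationary and $0<\tau\le1$. Let $\xi_i$ be a fixed functional of its path on $[i\tau,i\tau+1]$. Then $\Var(r^{-1}\sum_{i=1}^r\xi_i)\le C\|\xi_1\|_4^2/(r\tau)$.
\end{enumerate}
\end{lemma}
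\begin{proof}
(a) The moment bounds follow from It\^o's formula and the dissipativity in [A1]. By Delarue and Menozzi \cite[Theorem 1.1]{DM}, the density of $P_1(x,\cdot)$ at $x'$ lies between $c\exp(-C|x'-\vartheta(x)|^2)$ and $C$, where $\vartheta$ is the time-one flow of $\dot x=a(x)$. This gives a uniform minorisation on balls. Harris' theorem \cite{HM}, with Lyapunov function $|x|^2$, gives the convergence. The bounds on $\pi$ follow from $\pi=\pi P_1$.

(b) Let $\langle x\rangle=(1+|x|^2)^{1/2}$. By (a), $\langle x\rangle^r\pi\in L^2$ for all $r$. Suppose that $\langle x\rangle^r\pi\in H^l$ for all $r$, where $l<s$. The equation $\frac12\tr(\Sigma_y\nabla^2\pi)=\operatorname{div}(a\pi)$ shows that $(1-\frac12\tr\Sigma_y\nabla^2)(\langle x\rangle^r\pi)\in H^{l-1}$. Hence $\langle x\rangle^r\pi\in H^{l+1}$, with uniform bounds. Induction and [A1] give (b).

(c) By (a), $P_t-\pi$ has norm at most $C\ee^{-ct}$ from $L^\infty$ to $L^2(\pi)$. For $f$, interpolation gives a bound of the same form from $L^4$ to $L^2$. Each $e^{(l)}$ is reversible, so the spectral theorem and the density of bounded functions give it a spectral gap of at least $c$. The product process $e$ has the same gap, whatever $p$ is.

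Split a function $F(f,e)$ into its conditional mean given $f$ and the remainder. The two bounds then yield $\|P_tF-\E F\|_2\le C\ee^{-ct}\|F\|_4$ for the joint semigroup. By the Markov property, the covariance of $\xi_i$ and $\xi_{i'}$ is at most $C\|\xi_1\|_4^2\ee^{-c|i-i'|\tau}$ in modulus. Summation gives (c).
\end{proof}

By (a) and [A2] we can choose $C_0$ so that $\rho^2\le C_0$, $|\E X^{(l)}|\le C_0$ in equilibrium, and
\begin{align}
|M_l(z)|\le\exp(C_0|z|^2)\quad(z\in\mathbb C).\label{subg}
\end{align}
We choose $c_2$ below $\inf_{\mathbb B}\pi$ and below the eigenvalues of $\Var(y)$. If at most two rows of $\Lambda$ are deleted, one of the submatrices in [B2] survives. Together with [B1], this shows that the remaining matrix $\Lambda'$ satisfies
\begin{align}
\Lambda'^\top\Lambda'\ge c\,\Lambda^\top\Lambda .\label{delete}
\end{align}
The same holds for $\hat\Lambda$. In particular,
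\begin{align}
1-\hat H_{ll}\ge c,\qquad \Pi_{ll}\ge c,\qquad |z^0|\le C|u|\hat N^{-1/2}.\label{lev}
\end{align}

\begin{lemma}
Under [C], with probability at least $1-C/T$, every entry of $\hat\theta-\theta$ is at most $CT^{-0.9}$ in modulus and $\|\hat\Lambda-\Lambda\|\le CT^{-1/2}$. On this event $c\omega\le\hat\omega\le C\omega$.
\end{lemma}
\begin{proof}
The drifts are Lipschitz, so the conditional mean of the product of the increments of $X^{(l)}$ and $X^{(l')}$ is $h\Sigma(\theta)_{ll'}+O(h^2)$ in every $L^q$. Burkholder's inequality and $h\le n^{-1/2}$ give $\|Q_{ll'}-\Sigma(\theta)_{ll'}\|_q\le C_qn^{-1/2}$. By a union bound, all entries of $\Sigma(\hat\theta)-\Sigma(\theta)$ are at most $2n^{-0.45}$ with probability at least $1-C/n$.

Let $I,I'$ be the sets of rows given by [B2] when row $l$ is deleted. The block $\Sigma(\theta)_{II'}=\Lambda_I\Sigma_{ff}\Lambda_{I'}^\top$ has a bounded inverse, and hence so has $\Sigma(\hat\theta)_{II'}$. For both parameters,
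\[
\sigma_l^2=\Sigma_{ll}-\Sigma_{lI'}(\Sigma_{II'})^{-1}\Sigma_{Il},
\]
and the first $k$ columns of $\Sigma-\Sigma_{ee}$ equal $\Lambda\Sigma_{ff}$. So the entries of $\hat\theta-\theta$ are $O(n^{-0.45})$. The two bounds follow from $n\ge T^2$ and $p\le n^{1/3}$.

All singular values of $\Lambda$ and $\hat\Lambda$ are at least $1$. Hence $\|\hat H-H\|\le CT^{-1/2}$. Since $H_{jj}^{1/2}=|H\iota_j|$, we get $|\hat N^{-1/2}-N^{-1/2}|\le CT^{-1/2}$ for $j\ge1$. For $j=0$ this is Weyl's inequality. Thus $\hat m$ and $m$ are comparable, and so are $\hat\omega$ and $\omega$.
\end{proof}

By Lemma 1(a), replacing the last third of the path by an independent stationary path changes the joint law of the first and last thirds by at most $Cp\ee^{-cT}\le C/T$ in total variation. Our estimators are bounded. For the rest of this subsection we may therefore treat $\hat\theta$ as non-random and satisfying the bounds of Lemma 2, and $(f,e)$ as stationary. Then $|w_l|\le C$ and
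\begin{align}
V^{(l)}=e^{(l)}+\sum_{l'\ne l}w_{ll'}e^{(l')}+w_l^\top\Lambda f,\qquad|\Lambda^\top w_l|\le CT^{-1/2}.\label{V}
\end{align}

\begin{lemma}
If $c_0$ is small enough, then $\|\hat M(z)-M(z)\|_2\le CT^{-1/2+\eta}\ee^{C|z|^2}$ for $z\in\mathbb C^J$ with $|z|\le R$.
\end{lemma}
\begin{proof}
Let $\ell_l=M_l'/M_l$ on $[0,R]$. Convexity of $\log M_l$, [A2] and \eqref{subg} give $0\le\ell_l(t)\le4C_0t$. Jensen's inequality gives $\E\exp(tX^{(l)})\ge\ee^{-C_0t}$. By \eqref{V} and independence,
\[
\E[V^{(l)}\exp(tX^{(l)})]=\ell_l(t)\,\E\exp(tX^{(l)})+O(T^{-1/2}\ee^{Ct^2}).
\]
Lemma 1(c) now bounds $\|\hat\ell_l(t)-\ell_l(t)\|_2$, and then $\|\tilde M_l(t)-M_l(t)\|_2$, by $CT^{-1/2}\ee^{CR^2}$.

By [A2], $F_l(z)=(M_l(z)-1)/z^2$ is entire. On $|z|\le R$, the moduli of the Lagrange polynomials of our nodes add up to at most $(4D)^D2^D/D!\le(8\ee)^D\le CT^{0.8\eta}$. Hermite's remainder formula on a circle of radius $\Xi R$, with $\Xi>3$, gives
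\[
\|\hat F_l(z)-F_l(z)\|_2\le CT^{-1/2+0.8\eta}\ee^{CR^2}+C\ee^{C_0\Xi^2R^2}\{2/(\Xi-1)\}^{D}.
\]
Choose the constant $\Xi$ so that the last factor is at most $1/T$. Then choose $c_0$ so that both exponentials are at most $T^{0.2\eta}$. By \eqref{subg} the projection does not increase the error, so
\[
\|\hat M_l(z)-M_l(z)\|_2\le CT^{-1/2+\eta}|z|^2 .
\]
Finally, $|\hat M(z)-M(z)|\le\ee^{C_0|z|^2}\sum_l|\hat M_l(z_l)-M_l(z_l)|$.
\end{proof}

The value $M(z^0)$ at the least squares weights may be zero. The next lemma is the reason for using \eqref{random}.

\begin{lemma}
If $C_1$ is large enough, then $\|M\|_{L^2(\nu_u)}\ge\varkappa_u$ for all $u$.
\end{lemma}
\begin{proof}
We may assume $z^0\ne0$. Under \eqref{random}, $z_l$ is complex Gaussian with mean $z_l^0$ and variance $s_l^2$. By \eqref{lev}, $s_l\ge c|z_l^0|$. Also $\sum_ls_l^2\le|z^0|^2$. If $s_l>0$, the density of $z_l$ is at most $2\exp(|z_l^0|^2/s_l^2)\le C$ times that of a centred complex Gaussian variable $z_l'$ with variance $2s_l^2$.

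The function $G_l(z)=C_0|z|^2-\log|M_l(z)|$ is non-negative. Since $\log|M_l|$ is subharmonic and vanishes at $0$, we have $\E\log|M_l(z_l')|\ge0$. Therefore
\[
\E G_l(z_l)\le C\,\E G_l(z_l')\le Cs_l^2 .
\]
This also holds if $s_l=0$, because then $z_l=0$. By Markov's inequality, $|z|^2+\sum_lG_l(z_l)\le C_1^2|z^0|^2$ with probability at least $1/2$. On this event $|z|\le C_1|z^0|$ and $|M(z)|\ge2\varkappa_u$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Put $\phi_0=\mathcal F\pi$ and $\phi_1=\mathcal F(a\pi)$. Let $|u|\le c_1\hat\omega$ and let $z$ be in the support of $\nu_u$. By \eqref{lev},
\begin{align}
|z|^2\le C_1^2|z^0|^2\le Cc_1^2(1+\log\hat L),\label{zbound}
\end{align}
so $|z|\le R$ if $c_1$ is small. We first show that
\begin{align}
\|\Phi_r(z)-\phi_r(u)M(z)\|_2\le CT^{-1/2}\ee^{C|z|^2}\quad(r=0,1).\label{Phi}
\end{align}
By \eqref{constraint},
\[
\zeta^\top X=\ii u^\top y+z^\top e_J+\gamma^\top f,\qquad\gamma=(\Lambda-\hat\Lambda)^\top\zeta .
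\]
Lemma 2 and $|u|\le CT^{1/3}$ give $|\gamma|\le C(1+|z|)T^{-1/2}$. Hence $\|\exp(\zeta^\top X)\|_8\le C\ee^{C|z|^2}$.

An increment of $U$ is the sum of three terms: $h$ times its drift at $t_i$, a Wiener increment, and a remainder of order $h^{3/2}$ in $L^4$. The Wiener increments contribute a martingale to $\Phi_1$. Since $h\le1/T$, this martingale and the remainders are both within the bound \eqref{Phi}. So are the errors from replacing the remaining averages by expectations (Lemma 1(c)), from dropping $\gamma^\top f$, and from replacing $\hat\sigma_l^2$ by $\sigma_l^2$.

It remains to compute the expectations. For $r=0$ we obtain $\phi_0(u)M(z)$. For $r=1$ and $j\ge1$, the drift of $U$ is $a(y)+\lambda_j^\top b(f)$ and $\E b(f)=0$, so we obtain $\phi_1(u)M(z)$. For $r=1$ and $j=0$, the drift of $U^{(l)}$ is $b^{(l)}(f)+B_l(e^{(l)})$. Integration by parts against the invariant density of $e^{(l)}$ gives
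\[
\E[B_l(e^{(l)})\exp(z_le^{(l)})]=-\tfrac12\sigma_l^2z_lM_l(z_l),
\]
and the correction term in $\Phi_1$ cancels this contribution. This proves \eqref{Phi}.

Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu_u)$. Lemma 4 and the Cauchy--Schwarz inequality give
\[
|\hat\phi_r(u)-\phi_r(u)|\le\varkappa_u^{-1}\bigl\{\|\Phi_r-\phi_r(u)M\|_\nu+3|\phi_r(u)|\,\|\hat M-M\|_\nu\bigr\}.
\]
Here we used that $1-\|\hat M\|_\nu^2/\varkappa_u^2\le2\|\hat M-M\|_\nu/\varkappa_u$ when $\|\hat M\|_\nu<\varkappa_u$. By \eqref{zbound}, \eqref{Phi} and Lemma 3, for small $c_1$,
\[
\E|\hat\phi_r(u)-\phi_r(u)|^2\le CL^\eta\{T^{-1}+T^{-1+2\eta}|\phi_r(u)|^2\}.
\]
Plancherel's theorem and Lemma 1(b) now yield
\[
\E\int\bigl(|\hat\pi_0-\pi|^2+|\hat\pi_1-a\pi|^2\bigr)\dd x\le C\bigl\{L^\eta\omega^d/T+T^{-1+3\eta}+\omega^{-2s}\bigr\}.
\]
The first term equals $\omega^{-2s}L^{\eta-1}(1+\log L)^{s+d/2}$. The second equals $T^{-2s/(2s+1)}$. Both are at most $C\omega^{-2s}$. Finally, $|\hat a-a|\le C(|\hat\pi_0-\pi|+|\hat\pi_1-a\pi|)$ on $\mathbb B$.
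\end{proof}

\begin{proof}[Proof of Theorem 3]
The generator $\mathcal L$ of $y$ is self-adjoint in $L^2(\pi)$. Fix a coordinate $y^{(l)}$. Let $\mathsf m$ be the spectral measure of $a^{(l)}=\mathcal Lx^{(l)}$ for $-\mathcal L$. Its mass is $\E a^{(l)}(y)^2$. By [A1], $\mathcal L^{\lfloor s/2\rfloor}a^{(l)}$ has polynomial growth, and so has its gradient when $s$ is odd. Hence $\int x^s\mathsf m(\dd x)\le C$.

The autocovariance of $y^{(l)}$ at lag $t$ is $\int x^{-2}\ee^{-xt}\mathsf m(\dd x)$. It follows that
\[
-\tau^{-2}\sum_{r=1}^sq_r\E[\Delta_0y^{(l)}\Delta_ry^{(l)}]=\int q(\ee^{-x\tau})\Bigl(\frac{1-\ee^{-x\tau}}{x\tau}\Bigr)^2\mathsf m(\dd x).
\]
By the choice of $q$, the integrand differs from $1$ by at most $C(x\tau)^s$. So the right side is $\E a^{(l)}(y)^2+O(\tau^s)$.

By \eqref{V}, $U'=y^{(l)}+\xi'$ and $U''=y^{(l)}+\xi''+\gamma^\top f$, where the processes $y,\xi',\xi''$ are independent and $|\gamma|\le CT^{-1/2}$. For $r\ge1$, the Wiener part of $\Delta_rf$ is orthogonal to $\Delta_0U'$, so $|\E[\Delta_0U'\Delta_rf]|\le C\tau^{3/2}$. Thus \eqref{energy} has bias $O(\tau^s+(T\tau)^{-1/2})$.

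For the variance, split $\Delta_{i+r}U''$ into its Wiener part and its drift part. Both have bounds uniform in $p$, because the weight vectors have bounded norm and the variables $B_{l'}(e^{(l')})$ are independent and centred. For each $r$, the Wiener parts give orthogonal summands with $L^2$ norm $O(1/\tau)$, and their number is of order $T/\tau$. The drift parts give summands with $L^4$ norm $O(\tau^{-1/2})$, to which Lemma 1(c) applies. In both cases the average has variance $O(1/(T\tau))$.

The total error is therefore $O(\tau^s+(T\tau)^{-1/2})=O(T^{-s/(2s+1)})$. By Lemmas 1(c) and 2, the second term of \eqref{rho} is estimated with error $O(T^{-1/2})$. This proves the first assertion. The second follows from Chebyshev's inequality.
\end{proof}

\subsection{Lower bounds}
For a bounded Lipschitz function $g:\R^d\to\R$ and $\kappa\ge0$, consider
\[
\dd x_t=\{-x_t+g(x_t)\iota_1\}\dd t+\dd W_t,\qquad\dd G_t=-G_t\dd t+\kappa\dd W'_t,\qquad Z_t=x_t+G_t\iota_1,
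\]
with zero initial values and independent standard Wiener processes. Let $\mathsf P_g$ be the law of $(Z_t)_{t\le T}$. Put $\beta=1/(1+\kappa^2)$ and $v=(1-\beta)/2$.

\begin{lemma}
Given $\theta\in\Theta$ and $j$, there are a $d\times d$ matrix $S_y$ with $S_yS_y^\top=\Sigma_y$ and a number $\kappa$ with $v\ge c/N$ such that the following holds. Let $g$ be odd, with all derivatives of orders $0,\dots,s$ bounded by a small constant. Then the model with
\[
a(x)=a_g(x)=-x+g(S_y^{-1}x)S_y\iota_1,
\]
all other drifts equal to $-x$ and zero initial values belongs to $\mathcal M(\theta)$. Its law is the image of $\mathsf P_g$ under a Markov kernel that does not depend on $g$.
\end{lemma}
\begin{proof}
[A1] is immediate, and [A2] holds because the drifts are odd. The unperturbed factors are OU processes with a common rate. Linear combinations of them are therefore independent as soon as their Wiener parts are uncorrelated.

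Let $j=0$ and $\Gamma=(\Lambda^\top\Sigma_{ee}^{-1}\Lambda)^{-1}$. Then $\Gamma\Lambda^\top\Sigma_{ee}^{-1}X=f+G'$, where $G'$ is an OU process with diffusion matrix $\Gamma$. The residual $X-\Lambda(f+G')$ is a function of $e$ and is independent of $(f,G')$. Choose $S_y$ so that $S_y^{-1}\Gamma S_y^{-\top}$ is diagonal, with its largest entry $\kappa^2$ first. Then $\kappa^2\ge c/N$. The process $S_y^{-1}(f+G')$ arises from $Z$ by adding independent noise to the coordinates $2,\dots,k$.

Let $j\ge1$. Linear regression writes $\lambda_j^\top f$ as a linear function of $X_J$ plus $\sigma_jG$, where $G$ is independent of $X_J$ and
\[
\sigma_j^2\kappa^2=\lambda_j^\top\bigl(\Sigma_{ff}^{-1}+\Lambda_J^\top(\Sigma_{ee})_{JJ}^{-1}\Lambda_J\bigr)^{-1}\lambda_j\ge cH_{jj}.
\]
The inequality uses $\Lambda^\top\Lambda\ge I$. So $X$ is a function of $Z=e^{(j)}/\sigma_j+G$ and the independent process $X_J$. In both cases $v\ge c/N$, because $N\ge1$.
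\end{proof}

We now set up the filter. When $g=0$, the process $Y=x^{(1)}-\beta Z^{(1)}$ is independent of $Z$, and
\[
\dd Y=-Y\dd t+\sqrt{2v}\,\dd W^Y,\qquad\dd Z^{(1)}=-Z^{(1)}\dd t+\beta^{-1/2}\dd\bar W,\qquad W^{(1)}=\sqrt\beta\,\bar W+\sqrt{2v}\,W^Y
\]
with independent Wiener processes $W^Y$ and $\bar W$. From now on $P_t$ denotes the semigroup of $Y$. By the innovation theorem \cite[Chapter 7]{LS}, $\dd\mathsf P_g/\dd\mathsf P_0$ is the stochastic exponential of $\sqrt\beta\int\mu_t\dd\bar W_t$, where $\mu_t=\E_g[g(x_t)\mid Z_{[0,t]}]$. Let $\bar{\mathsf P}$ be defined in the same way from any bounded non-anticipating functional $\bar\mu$ of $Z$. Then
\begin{align}
\KL(\mathsf P_g,\bar{\mathsf P})=\frac\beta2\int_0^T\E_g(\mu_t-\bar\mu_t)^2\dd t.\label{KL}
\end{align}
By Jensen's inequality, the integrand can only increase if we condition in $\mu_t$ also on the whole latent past up to time $t-\tau$.

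Shift the window $[t-\tau,t]$ to $[0,\tau]$. Put $g_t(\cdot)=g(\beta Z^{(1)}_t+\cdot\,,Z_t^{(2)},\dots,Z_t^{(d)})$, and let $\mathcal E$ be the stochastic exponential of $\int g_t(Y_t)\dd W^{(1)}_t$. Let $\E^\nu$ denote integration over $Y$, under $g=0$ and with initial law $\nu$, with $Z$ held fixed. Define
\[
\Psi^\nu(\psi)=\E^\nu[\psi(Y_\tau)\mathcal E_\tau],\qquad\mu^\nu=\Psi^\nu(g_\tau)/\Psi^\nu(1).
\]
We use the superscript $b$ when $\nu$ is the point mass at $b\in\R$. By Bayes' formula, the conditional mean of $g(x_\tau)$ given $Y_0=b$ and $Z$ is $\mu^b$, and $\Psi^b(1)$ is the conditional density of $Z$ on the window.

Suppose that $|g|\le\delta\le1$ and $\delta^2\tau\le1$. Norms below are taken under $g=0$, and all bounds are uniform in $Z_0$. We have $|\mu^\nu|\le\delta$. The variables $\mathcal E_\tau^{\pm1}$, and hence $\Psi^\nu(1)^{\pm1}$, are bounded in every $L^q$. Expand $\mathcal E$ into iterated It\^o integrals $I_r$, and put $\Psi_{r,t}(\psi)=\E^\nu[\psi(Y_t)I_r(t)]$. The It\^o isometry gives
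\begin{align}
\|\Psi_{r,\tau}(\psi)\|_2\le\sup|\psi|/\sqrt{r!}.\label{tail}
\end{align}
It\^o's formula for $t'\mapsto P_{t-t'}\psi(Y_{t'})I_r(t')$ gives, for $r\ge1$,
\begin{align}
\Psi_{r,t}(\psi)=\sqrt\beta\int_0^t\Psi_{r-1,t'}(g_{t'}P_{t-t'}\psi)\dd\bar W_{t'}+2v\int_0^t\Psi_{r-1,t'}\bigl(g_{t'}(P_{t-t'}\psi)'\bigr)\dd t'.\label{rec}
\end{align}

\begin{lemma}
(a) Let $|g|\le\delta\le1$. Let $\tilde g$ be the convolution of $g$, in its first variable, with the law $N(0,v(1-\ee^{-2}))$. Then
\[
\KL(\mathsf P_g,\mathsf P_0)\le C\{\delta^2+T\sup\tilde g^2+T\delta^4\}.
\]
(b) Let $g(x)=\delta\sin(\Omega x^{(1)})$ with $\Omega\ge1$ and $\delta\Omega\le1$, and let $v\ge v_0>0$. Then, with constants depending on $v_0$,
\[
\KL(\mathsf P_g,\mathsf P_0)\le C\{\delta^2+T\delta^2\ee^{-c\Omega^2}+T\delta^4\Omega^{-2}\}.
\]
\end{lemma}
\begin{proof}
Use \eqref{KL} with $\bar\mu=0$ and $\tau=1$. The times $t<1$ contribute at most $\delta^2$. At later times the integrand is at most $C\sup_b\|\mu^b\|_4^2$, by the Cauchy--Schwarz inequality. Moreover $\|\mu^b\|_4\le C\|\Psi^b(g_1)\|_8$.

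We have $|\Psi_{0,1}(g_1)|\le\sup|\tilde g|$ and $\|\mathcal E_1-1\|_8\le C\delta$. This proves (a).

In (b), $\sup|\tilde g|\le\delta\ee^{-c\Omega^2}$. Since $\|\mathcal E_1-1-I_1(1)\|_8\le C\delta^2$, the terms with $r\ge2$ contribute $O(\delta^3)=O(\delta^2/\Omega)$. For $\psi=\exp(\pm\ii\Omega\,\cdot)$ and $t\le1$,
\[
|P_t\psi|\le\ee^{-c\Omega^2t},\qquad|(P_t\psi)'|\le\Omega\ee^{-c\Omega^2t}.
\]
So \eqref{rec} and the Burkholder--Davis--Gundy inequality give $\|\Psi_{1,1}(\psi)\|_8\le C\delta/\Omega$. The function $g_1$ is a combination of these two functions with coefficients of modulus $\delta/2$. Hence $\|\Psi_{1,1}(g_1)\|_8\le C\delta^2/\Omega$.
\end{proof}

The terms in $\delta^4$ prevent Lemma 6 from giving a logarithmic lower bound, and Theorem 3 shows that they cannot be dropped. The next two lemmas show that the sign of $g$ is nevertheless hidden.

\begin{lemma}
Let $Y$ be stationary, let $r$ be odd and let $\epsilon_1,\dots,\epsilon_r\in\{-1,1\}$. Then $\Var(\sum_l\epsilon_lY_{t_l})\ge v$ for all times $t_1,\dots,t_r$.
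\end{lemma}
\begin{proof}
Let $\chi$ be the stationary Markov process on $\{-1,1\}$ that jumps at rate $1/2$. Its covariance function is $\ee^{-|t|}$, so the variance equals $v\,\E(\sum_l\epsilon_l\chi_{t_l})^2$. The sum is an odd integer.
\end{proof}

Constraints of this kind on the covariances of two-valued processes are classical, see Shepp \cite{She}.

\begin{lemma}
Let $g(x)=\delta\sin(\Omega x^{(1)})$ with $\delta\Omega\le1$, and suppose that $v\Omega^2\ge C$. Then
\[
\TV(\mathsf P_g,\mathsf P_{-g})\le C\delta\Omega+C\sqrt T\exp(-cv\Omega^2).
\]
\end{lemma}
\begin{proof}
Take $\tau=v\Omega^2$, so that $\delta^2\tau\le(\delta\Omega)^2\le1$. Let $\nu=N(0,v)$. A subscript $\pm$ indicates that an object is computed for $\pm g$.

\emph{The filter forgets its initial value.} Let $Y$ and $Y'$ be independent, started from $b$ and from $\nu$, with the same $Z$. For either sign,
\[
\Psi^b(1)\Psi^\nu(1)(\mu^b-\mu^\nu)=\E^{b,\nu}\bigl[\{g_\tau(Y_\tau)-g_\tau(Y'_\tau)\}\mathcal E_\tau\mathcal E'_\tau\bigr].
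\]
As in Karlin and McGregor \cite{KM}, exchange $Y$ and $Y'$ after their first meeting. This preserves the law of $(Z,Y,Y')$ and the product $\mathcal E_\tau\mathcal E'_\tau$. If the paths meet before $\tau$, it changes the sign of the expression in braces. So only paths that do not meet contribute.

The process $\ee^t(Y_t-Y_t')$ is a Brownian motion with clock $2v(\ee^{2t}-1)$. The probability of not meeting is therefore at most $C(1+|b|/\sqrt v)\ee^{-\tau}$. Divide the last display by $\Psi^\nu(1)$ and apply H\"older's inequality. We obtain
\begin{align}
\bigl\|\Psi^b_\pm(1)(\mu^b_\pm-\mu^\nu_\pm)\bigr\|_1\le C(1+|b|/\sqrt v)\ee^{-\tau/2}.\label{forget}
\end{align}

\emph{The stationary filter hardly depends on the sign.} Replacing $g$ by $-g$ multiplies $I_r$ by $(-1)^r$. With $\Psi_{r,\tau}$ computed for $g$ and $\nu$,
\begin{align}
\Psi^\nu_+(1)-\Psi^\nu_-(1)=2\sum_{r\ \rm odd}\Psi_{r,\tau}(1),\qquad
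\Psi^\nu_+(g_\tau)-\Psi^\nu_-(-g_\tau)=2\sum_{r\ \rm even}\Psi_{r,\tau}(g_\tau).\label{parity}
\end{align}
Writing the sine in terms of exponentials, we have to bound $\Psi_{r,\tau}(\psi)$ for $\psi=\exp(\ii\epsilon_0\Omega\,\cdot)$, where $\epsilon_0\in\{0,\pm1\}$ and $r+|\epsilon_0|$ is odd.

Iterate \eqref{rec} and expand each $g_t$ in the same way. The semigroup maps $\exp(\ii\xi\,\cdot)$ to a multiple of $\exp(\ii\xi\ee^{-t}\cdot)$. Hence each differentiation only multiplies by a non-random number of modulus at most $(r+1)\Omega$. We obtain $4^r$ iterated integrals over $t_1<\dots<t_r$, indexed by signs $\epsilon_l$ and by the choice of $\dd t_l$ or $\dd\bar W_{t_l}$. Each integrand is the product of three parts:
\begin{itemize}
\item the adapted factors $\exp(\ii\epsilon_l\Omega\beta Z^{(1)}_{t_l})$, of modulus one;
\item a non-random factor of modulus at most $\{(r+1)/2\}^r$, because $\delta\le\delta\Omega\le1$ and $\beta,2v\le1$;
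\item the number $\E^\nu\exp\{\ii\Omega(\epsilon_0Y_\tau+\sum_l\epsilon_lY_{t_l})\}$.
\end{itemize}
By Lemma 7 the last number is at most $\ee^{-\tau/2}$. Each integration multiplies a uniform $L^2$ bound by at most $\tau$. Therefore
\[
\|\Psi_{r,\tau}(\psi)\|_2\le\{2(r+1)\tau\}^r\ee^{-\tau/2}.
\]
For $r\le r_0=\tau/(12\log\tau)$ this is at most $\ee^{-\tau/4}$. For $r>r_0$ we use \eqref{tail}. These terms add up to at most $C\ee^{-c\tau}$, since $r_0\log r_0\sim\tau/12$. So both differences in \eqref{parity} are $O(\ee^{-c\tau})$ in $L^2$. The quantity $|\mu_+^\nu-\mu_-^\nu|$ is at most the sum of their moduli divided by $\Psi^\nu_+(1)$. H\"older's inequality gives
\begin{align}
\bigl\|\Psi^b_\pm(1)(\mu_+^\nu-\mu_-^\nu)\bigr\|_1\le C\ee^{-c\tau}.\label{sign}
\end{align}

\emph{Conclusion.} Let $\bar\mu_t=0$ for $t<\tau$. For $t\ge\tau$, let $\bar\mu_t$ be $\mu^\nu_+$ computed on the window $[t-\tau,t]$. Under $\pm g$ the drift of $Y$ is $-Y\pm2vg(x)$, so $\E_{\pm g}|Y_t|\le C\sqrt v$. All filters are bounded by $1$. Hence \eqref{KL}, \eqref{forget} and \eqref{sign} give
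\[
\KL(\mathsf P_{\pm g},\bar{\mathsf P})\le\delta^2\tau+CT\ee^{-c\tau}
\]
for both signs and the same $\bar{\mathsf P}$. Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Put $\Omega=C_2\omega$ and $\delta=\varepsilon\Omega^{-s}$, where $C_2\ge4$ is a large constant and $\varepsilon$ is a small one. By Lemma 5 it suffices to work with the laws $\mathsf P_g$. If $L>1$, then $m^2=N$ and
\begin{align}
v\Omega^2\ge cC_2^2(1+\log L).\label{vO}
\end{align}
We use the two-point method, Fano's inequality and the Varshamov--Gilbert bound as in \cite[Chapter 2]{Tsy}.

\emph{Case 1: $T>m^{4s+d}$.} Then $L\ge T^{2s/(4s+d)}$. Take $g(x)=\delta\sin(\Omega x^{(1)})$. By \eqref{vO} and Lemma 8, $\TV(\mathsf P_g,\mathsf P_{-g})\le1/2$ for suitable $C_2$ and $\varepsilon$. Since $\int_{\mathbb B}|a_g-a_{-g}|^2\ge c\delta^2$, the claim follows.

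\emph{Case 2: $T\le m^{4s+d}$.} Then $m$ is large. Take an even Schwartz function $\psi$ with $\psi(0)=1$ whose Fourier transform is non-negative and supported in $\mathbb B$. Then $\psi\ge\cos1>1/2$ on $\mathbb B$. Fix $\ell_0>2$ so that $\sum_{l\in\mathbb Z^d\setminus\{0\}}|\psi(x-\ell_0l)|\le1/4$ on $\mathbb B$. Put
\[
g_\alpha(x)=\delta\sin(\Omega x^{(1)})\,\psi_\alpha(x),\qquad\psi_\alpha(x)=\sum_{l\in\mathbb Z^d,\ |l|\le m/(2\ell_0\sqrt K)}\alpha_l\,\psi(mx-\ell_0l),
\]
where $\alpha_l=\alpha_{-l}\in\{0,1\}$. The functions $g_\alpha$ are odd, and their derivatives up to order $s$ are $O(\varepsilon)$.

If $\alpha_l\ne\alpha'_l$, then $|\psi_\alpha-\psi_{\alpha'}|\ge1/4$ on the ball of radius $1/m$ around $\ell_0l/m$. These balls are disjoint and lie in $S_y^{-1}\mathbb B$. On each of them the mean of $\sin^2(\Omega x^{(1)})$ is at least $c$, since $\Omega\ge4m$. The Varshamov--Gilbert bound gives at least $\exp(cm^d)$ indices $\alpha$ such that $\int_{\mathbb B}|a_{g_\alpha}-a_{g_{\alpha'}}|^2\ge c\delta^2$ for any two of them.

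The function $\psi_\alpha$ is bounded and has spectrum in $m\mathbb B$, so $|\psi_\alpha(x+\ii t\iota_1)|\le C\ee^{m|t|}$. Let $\xi\sim N(0,v')$ with $v'=v(1-\ee^{-2})$. A shift of contour gives
\[
\bigl|\E[\ee^{\pm\ii\Omega\xi}\psi_\alpha(x+\xi\iota_1)]\bigr|=\ee^{-v'\Omega^2/2}\bigl|\E\psi_\alpha(x+(\xi\pm\ii v'\Omega)\iota_1)\bigr|\le C\ee^{-v'\Omega^2/4}.
\]
For large $C_2$ we conclude that $\sup\tilde g_\alpha^2\le C\delta^2/L$. This follows from \eqref{vO} if $L>1$ and is trivial if $L=1$. By Lemma 6(a),
\[
\KL(\mathsf P_{g_\alpha},\mathsf P_0)\le C\varepsilon^2\bigl(1+Tm^{-2s}/L+Tm^{-4s}\bigr)\le C\varepsilon^2m^d.
\]
For small $\varepsilon$, Fano's inequality gives the lower bound $c\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Take $g(x)=\delta\sin(\Omega x^{(1)})$ with $\Omega=T^{1/(4s+2)}$ and $\delta=\varepsilon\Omega^{-s}$. In the models of Lemma 5 for $0$ and for $g$, the process $S_y^{-1}y$ has independent scalar coordinates. So both models belong to $\mathcal M_{\rm rev}(\theta)$. The first has $\rho=0$. The second has $\rho\ge c\delta$ for large $T$, because $\pi\ge c$ on $\mathbb B$ and the sine becomes orthogonal to the affine functions in $L^2(\mathbb B)$ as $\Omega\to\infty$.

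Since $v\ge c/\bar N$, Lemma 6(b) gives $\KL(\mathsf P_g,\mathsf P_0)\le C\varepsilon^4+o(1)$. For small $\varepsilon$ and large $T$, Pinsker's inequality yields $\TV(\mathsf P_g,\mathsf P_0)\le\alpha$. This proves the claim for tests. The two values of $\rho^2$ differ by at least $c\varepsilon^2T^{-s/(2s+1)}$, which proves the claim for estimators.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.
\bibitem{BN} Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.
\bibitem{BR} Bonhomme, S. and Robin, J.-M. (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. \emph{Rev. Econom. Stud.} 77, 491--533.
\bibitem{But} Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930.
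\bibitem{Dal} Dalalyan, A. (2005). Sharp adaptive estimation of the drift function for ergodic diffusions. \emph{Ann. Statist.} 33, 2507--2528.
\bibitem{Del} Delaigle, A. (2008). An alternative view of the deconvolution problem. \emph{Statist. Sinica} 18, 1025--1045.
\bibitem{DM} Delarue, F. and Menozzi, S. (2010). Density estimates for a random noise propagating through a chain of differential equations. \emph{J. Funct. Anal.} 259, 1577--1630.
\bibitem{Fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\bibitem{GLL} Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 303--323.
\bibitem{HM} Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. \emph{Progr. Probab.} 63, 109--117.
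\bibitem{HS} Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 767--804.
\bibitem{KM} Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J. Math.} 9, 1141--1164.
\bibitem{Kot} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
\bibitem{KU} Kusano, S. and Uchida, M. (2022). Statistical inference in factor analysis for diffusion processes from discrete observations. arXiv:2202.01481.
\bibitem{KU2} Kusano, S. and Uchida, M. (2023). Structural equation modeling with latent variables for diffusion processes and its application to sparse estimation. arXiv:2305.02655.
\bibitem{KU3} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
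\bibitem{LKG} Li, S., Kenney, T. and Gu, H. (2026). Factor state space modelling of the Ornstein--Uhlenbeck process with measurement error and its application. arXiv:2605.01262.
\bibitem{LV} Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65, 139--165.
\bibitem{LS} Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\bibitem{MS} Maillet, R. and Szymanski, G. (2024). Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.
\bibitem{PS} Pavliotis, G. A. and Stuart, A. M. (2007). Parameter estimation for multiscale diffusions. \emph{J. Stat. Phys.} 127, 741--781.
\bibitem{Sch} Schmisser, E. (2011). Non-parametric drift estimation for diffusions from noisy data. \emph{Statist. Decisions} 28, 119--150.
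\bibitem{Sc} Scholz, T. et al. (2015). Parameter-free resolution of the superposition of stochastic signals. arXiv:1510.07285.
\bibitem{She} Shepp, L. A. (1967). Covariances of unit processes. \emph{Proc. Working Conference on Stochastic Processes}, Santa Barbara.
\bibitem{Str} Strauch, C. (2015). Sharp adaptive drift estimation for ergodic diffusions: the multivariate case. \emph{Stochastic Process. Appl.} 125, 2562--2602.
\bibitem{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}
\end{document}
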